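# Cyclic Output-Differential Passivity as the Largest Oscillation-Free Protocol for Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Output-differential (OD) passivity gives bus-level sufficient conditions for the stability of lossless power systems. This paper proves a large-signal converse. Consider a smooth nonlinear device that has a controllable linearization and is exponentially stable on a sufficiently strong infinite bus. Suppose it violates the OD-passivity inequality along one closed trajectory through its operating point. Then some network of inductive lines and synchronous generators turns this violation into an attracting limit cycle, which coexists with an exponentially stable equilibrium. The generators can have arbitrarily large passivity indices, and all lines but two can carry arbitrarily small angles. Network size, inertia and damping are unrestricted. Consequently, for such devices within their operating ranges, cyclic OD-passivity is necessary and sufficient to exclude bounded sustained generator oscillations on all lossless networks. As an application, a machine with a ramp-limited first-order governor meets the condition at all amplitudes exactly when its governor gain is at most $2+2\sqrt2$ times its damping. Its linearization meets the condition at every gain.

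## I. INTRODUCTION

A power system with thousands of independently designed devices cannot be certified one configuration at a time. Operators need a protocol: a test that each device passes on its own and that keeps every interconnection well behaved. Any such test rejects some devices. One therefore wants to know whether the rejected devices are harmful or merely hard to analyze.

Yang, Liu, Wang and Shen [1] proposed a protocol for nonlinear bus dynamics. They proved that an equilibrium of a lossless system is stable if every bus is *output-differential passive* (OD-passive), with an index above a threshold set by the power flow. Their supply rate is the transient energy flow used to locate oscillation sources [2]. It also defines counterclockwise [3] and nonlinear negative imaginary [4] systems. Matrix-valued indices were introduced in [5].

Other distributed conditions use different ports, loop shifts or multipliers. Most concern small signals [6]–[9], and some certify a region of the state space [10]. This variety suggests that a better supply rate might admit more devices with the same protection against oscillations. The obstructions in [11]–[13] do not settle this, since they arise from losses.

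Converse passivity theorems address necessity in general feedback loops. They are known for linear time-invariant systems [14], for a class of linear time-varying systems [15], and for linear negative imaginary systems [16]. The closest nonlinear result is due to Stramigioli [17]: any amount of energy can be extracted from a non-passive system by a passive system designed for that purpose. A power device does not face an arbitrary passive system, however. It faces lines and machines, and it is not evident that these can exploit every failure of passivity.

In this paper we show that they can. The results concern quasi-static lossless networks of unrestricted size, and smooth devices that are stable on a sufficiently strong infinite bus. The contributions are as follows.

- Every closed trajectory through the operating point that releases transient energy yields an attracting limit cycle in some system of inductive lines and generators (Theorem 1). The equilibrium of that system is exponentially stable, and every other bus can obey the protocol of [1].
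- For devices with controllable linearizations, cyclic OD-passivity is necessary and sufficient to exclude bounded sustained generator oscillations within the operating range (Theorem 2). It is thus the largest such protocol that is compatible with generators of arbitrary inertia and damping (Corollary 3).
- The condition is decided exactly for ramp-limited first-order governors with unrestricted amplitude, and it fails for voltage-dependent active loads (Propositions 4 and 5).

Section II sets up the model and Section III states the main results. Section IV treats the two devices, and Section V concludes. All proofs are in the appendices.

*Notations*: $\mathrm j=\sqrt{-1}$. A star marks an operating value and a tilde the deviation from it, as in $\tilde u=u-u^*$. The conjugate transpose of $J$ is $J^H$, and $\langle\cdot\rangle$ is the average over a period. An equilibrium is *attracting* if its linearization is Hurwitz. A periodic solution is *attracting* if its Floquet multipliers lie in the open unit disc, apart from the trivial one of an autonomous system.

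## II. PRELIMINARIES AND FORMULATIONS

### A. Bus Dynamics

As in [1], a bus with voltage $v=Ve^{\mathrm j\theta}$ and power injection $P+\mathrm jQ$ is described by

$$\dot x=f(x,u),\qquad y=Cx=(\theta,V)^T,\qquad u=-(P,\,Q/V)^T. \tag{1}$$

Here $f$ is smooth, $V>0$, and $\theta\in\mathbb R$ is not reduced modulo $2\pi$.

A *device* is a system (1) with an operating point, $f(x^*,u^*)=0$, and an *operating range* $\mathcal X\times\mathcal U\ni(x^*,u^*)$. Both sets are open and $\mathcal U$ is convex. A *trajectory* has its state in $\mathcal X$ and a piecewise continuous input whose values and one-sided limits lie in $\mathcal U$.

### B. The Network and the Generators

A *lossless system* consists of finitely many buses joined by inductive lines with susceptances $B_{ij}>0$. Its power flow equations are

$$u=-\nabla W(y),\qquad W(y)=\frac12\sum_{\{i,j\}}B_{ij}|v_i-v_j|^2. \tag{2}$$

At an equilibrium, the network index of [1] is $\lambda=\lambda_{\min}(\nabla^2W(y^*))$.

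A *synchronous generator* (SG) is a bus of the form

$$\begin{aligned}M\ddot\theta+D\dot\theta+K\tilde\theta&=-(P-P^*),\\ \tau\dot V+\tilde V&=-\chi\,(Q/V-Q^*/V^*),\end{aligned} \tag{3}$$

with $M,D,\tau,\chi>0$ and $K\ge0$. The power set points may have either sign. This is the flux-decay machine with the controller of [1, Sec. IV-A], and $K$ is its frequency-integral gain. The function $S=\frac12(M\dot\theta^2+K\tilde\theta^2+\tilde V^2/\chi)$ satisfies

$$\dot S=\tilde u^T\dot y-D\dot\theta^2-(\tau/\chi)\dot V^2. \tag{4}$$

### C. OD-Passivity and Standing Assumptions

In [1], a bus is OD-passive with index $\sigma$ if some $C^1$ function $S_\sigma$ has a local minimum at $x^*$ and satisfies

$$\dot S_\sigma\le\tilde u^T\dot y-\sigma\tilde y^T\dot y. \tag{5}$$

The protocol of [1] asks for $\sigma>-\lambda$ at every bus. By (4), an SG satisfies (5), with strict dissipation, for every $\sigma<\min\{K,1/\chi\}$.

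Now connect a device through a reactance $X$ to a voltage source $w\in\mathbb C$. Then $u=-\nabla_y|v-w|^2/(2X)$, or equivalently

$$w=v\left(1-X\,\frac{Q+\mathrm jP}{V^2}\right). \tag{6}$$

Let $w^*$ be the value of (6) at the operating point.

**Assumption 1** (Stability on an infinite bus). For every compact subset of the operating range there is an $X>0$ such that $XQ<V^2$ on that subset, and $x^*$ is attracting when the device is connected through $X$ to the constant source $w^*$.

The inequality says that the angle across $X$ is below $\pi/2$. Assumption 1 holds, in particular, if $x^*$ is attracting for all small $X$.

**Assumption 2.** The pair of Jacobians $(f_x,f_u)$ at $(x^*,u^*)$ is controllable.

## III. A NECESSARY AND SUFFICIENT DISTRIBUTED CONDITION

### A. The Condition for Bus Dynamics

The *supply* of a trajectory is $\int\tilde u^T\dot y\,dt$. A *cycle* is a trajectory on a finite interval that starts and ends at $x^*$. It is *active* if its supply is negative, that is, if

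$$\oint P\,d\theta+Q\,d\ln V>0.$$

**Condition 1** (Cyclic OD-passivity). The device has no active cycle.

This is cyclo-dissipativity [18], [19] for the supply rate of [1]. The index term in (5) is a total derivative, so (5) implies Condition 1 for any $\sigma$.

### B. From an Active Cycle to a Limit Cycle

**Theorem 1** (Realization). *Suppose a device satisfies Assumption 1 and has an active cycle. Let $\sigma,\delta>0$. Then there is a lossless system, consisting of one copy of the device and finitely many SGs, with the following properties.*

1. *It has an attracting equilibrium at which the device is at $(x^*,u^*)$.*
2. *It has an attracting periodic orbit on which the output of some SG is not constant. Along this orbit the device stays in its operating range, its state stays within $\delta$ of the states visited by the cycle, and its supply over one period is negative.*
3. *Exactly two lines meet the device. At the equilibrium and along the orbit, the angle across every other line is below $\delta$, and all SG voltage magnitudes are within $\delta$ of one constant.*
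4. *Either one of the following can be prescribed:*
   - *(a) every SG satisfies $\min\{K,1/\chi\}>\max\{\sigma,-\lambda\}$;*
   - *(b) every SG but one has $K=0$.*

The proof is in Appendix C, with tools in Appendices A and B.

The construction runs the device as an engine. Heavy machines, tuned to multiples of one frequency, replay the cycle at its terminal. The device may release energy at some harmonics and absorb it at others, so the network must move energy between harmonics and hold their amplitudes and phases together. Slightly loaded lines mix the frequencies. Damped machines, which resonate only when the waveform is wrong, restore its shape. The energy released by the device pays for the remaining damping.

Two ideas are borrowed from Josephson circuits: a biased sinusoidal element mixes three waves [20], and a damped auxiliary mode can enforce a polynomial relation between amplitudes [21].

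**Remark 1.** By 4(a), no excess of passivity index at the other buses compensates for an active cycle. By 4(b), the effect also arises with conventional machines and a single angle reference.

### C. The Largest Protocol

Let $\mathcal R$ be the set of device states that lie on some cycle. A solution of a lossless system on $[0,\infty)$ is *admissible* if it stays in a compact subset of the state space, and the state and input of each device other than the SGs stay in a compact subset of that device's $\mathcal R\times\mathcal U$.

**Theorem 2** (Converse theorem). *For a device satisfying Assumptions 1 and 2, the set $\mathcal R$ is open and the following statements are equivalent.*

1. *The device satisfies Condition 1.*
2. *There is a locally bounded $S:\mathcal R\to\mathbb R$ such that every trajectory in $\mathcal R$ satisfies*
$$S(x(t_2))-S(x(t_1))\le\int_{t_1}^{t_2}\tilde u^T\dot y\,dt,\qquad t_1\le t_2. \tag{7}$$
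3. *In every lossless system made of SGs, copies of the device, and other devices that satisfy statement 2, every admissible solution has $\dot y_i(t)\to0$ at each SG.*
4. *No lossless system made of SGs and one copy of the device has an admissible attracting periodic solution on which the output of some SG is not constant.*

*If these hold and $f_x+\sigma f_uC$ is Hurwitz, then $S$ can be chosen so that $S-\frac\sigma2\|\tilde y\|^2$ has a local minimum at $x^*$. This function satisfies the integral form of (5).*

The proof is in Appendix D. The implications $1\Rightarrow2\Rightarrow3$ follow classical arguments [3], [18], [19]. The new implication is $4\Rightarrow1$. The last assertion shows that, once oscillations are excluded, an index can be certified from the linearization alone.

Call a family of devices *oscillation-free* if no lossless system made of its members and SGs has a periodic solution of the kind described in statement 4.

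**Corollary 3.** *Consider devices satisfying Assumptions 1 and 2.*

1. *A family is oscillation-free if and only if each member satisfies Condition 1. Hence every union of oscillation-free families is oscillation-free, and there is a largest such family.*
2. *Suppose every lossless system made of a given device and SGs has an energy function, meaning a function that is nonincreasing along solutions and is constant along a solution only if that solution is an equilibrium. Then the device satisfies Condition 1.*

Thus devices that are separately compatible with generators are compatible with each other. Moreover, centralized energy functions, however they are constructed, cannot cover on all lossless networks a device that the distributed condition rejects.

### D. Discussion on the Scope

These results concern guarantees that must hold on every lossless network. The systems in Theorem 1 are large and tuned, and some of their machines are very lightly damped. A device that fails Condition 1 may be harmless in a given grid, or under a lower bound on damping ratios. The tuning need not be exact, since both attractors survive small changes of the parameters, including small line resistances.

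The results do not conflict with small-signal certificates, because the equilibrium in Theorem 1 is stable. They also make no claim about unbounded motions such as pole slipping, or about differentiability of $S$.

## IV. CHECKING THE CONDITION FOR TYPICAL DEVICES

### A. Generators with Ramp-Limited Governors

Keep the voltage equation of (3) and replace the swing equation by

$$\dot\theta=\omega,\qquad M\dot\omega=-D\omega-K\tilde\theta-p-\tilde P,\qquad \dot p=\psi(K_g\omega-p). \tag{8}$$

Here $p$ is the reduction in turbine power and $K_g>0$ is the governor gain. The function $\psi$ is smooth, odd, bounded, strictly increasing, and concave on $[0,\infty)$. An example is $\psi(e)=R\tanh(e/(RT_g))$, with ramp limit $R$ and time constant $T_g$.

**Proposition 4** (Ramp limit). *Let the operating range contain all inputs and all states with $V>0$. Then (8) satisfies Assumptions 1 and 2. It satisfies Condition 1 if and only if*

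$$K_g\le(2+2\sqrt2)\,D. \tag{9}$$

*Its linearization satisfies Condition 1 for every $K_g>0$.*

The proof is in Appendix E. The threshold does not depend on the inertia, the time constant or the ramp limit, although the size of an active cycle does. A droop of 5% gives $K_g=20$ p.u., for which (9) requires $D\ge10(\sqrt2-1)\approx4.14$ p.u.

**Remark 2.** Replacing $\psi(e)$ by $\psi'(0)e$ gives a device that satisfies Condition 1 and has the same linearization at every equilibrium. No test based on these linearizations can therefore decide statement 4 of Theorem 2.

### B. Voltage-Dependent Active Loads

**Proposition 5** (Active load). *Add $P_L(V)-P_L(V^*)$ to the left side of the swing equation in (3), where $P_L$ is smooth and $P_L'(V^*)\ne0$. For all machine parameters and every operating range, the resulting device satisfies Assumptions 1 and 2 and has an active cycle.*

The proof is in Appendix F. Such loads, including a shunt conductance $P_L=GV^2$, make the classical energy function path dependent. By Corollary 3, no other energy function can accommodate them on all lossless networks.

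## V. CONCLUDING REMARKS

For smooth devices that have controllable linearizations and are stable on a sufficiently strong infinite bus, the supply rate of [1] is forced by a system-level requirement. Any protocol that admits generators of arbitrary inertia and damping, and excludes their sustained oscillation on all lossless networks, must imply cyclic OD-passivity.

Two quantitative questions remain open: how large a network must be to exploit a given active cycle, and how far Condition 1 can be relaxed when all damping ratios are bounded below.

## REFERENCES

[1] P. Yang, F. Liu, Z. Wang, and C. Shen, "Distributed stability conditions for power systems with heterogeneous nonlinear bus dynamics," *IEEE Trans. Power Syst.*, vol. 35, 2020; arXiv:1908.01927.

[2] L. Chen, Y. Min, and W. Hu, "An energy-based method for location of power system oscillation source," *IEEE Trans. Power Syst.*, vol. 28, 2013.

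[3] D. Angeli, "Systems with counterclockwise input–output dynamics," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[4] A. G. Ghallab and I. R. Petersen, "Negative imaginary systems theory for nonlinear systems: A dissipativity approach," arXiv:2201.00144.

[5] X. Ru, C. Fu, Z. Li, X. Peng, and F. Liu, "Toward less conservative distributed stability analysis of power systems via matrix-valued differential passivity indices," arXiv:2605.04821.

[6] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832.

[7] V. Häberle, X. He, L. Huang, F. Dörfler, and S. Low, "Decentralized parametric stability certificates for grid-forming converter control," arXiv:2503.05403.

[8] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150.

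[9] L. Hallinan and I. Lestas, "Decentralised plug-and-play stability conditions for AC grids–Part I," arXiv:2609.07315.

[10] P. Yang, X. Peng, X. Ru, H. Geng, and F. Liu, "Compositional and equilibrium-free stability certification for power systems–Part I: Theory," arXiv:2506.11406.

[11] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[12] S. Chevalier, P. Vorobev, and K. Turitsyn, "A passivity interpretation of energy-based forced oscillation source location methods," arXiv:1906.05169.

[13] T. Ishizaki, T. Nishino, and A. Chakrabortty, "Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models," arXiv:2304.00987.

[14] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[15] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148.

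[16] S. Z. Khong, D. Zhao, and A. Lanzon, "Converse negative imaginary theorems," arXiv:2306.02016.

[17] S. Stramigioli, "Energy-aware robotics," in *Mathematical Control Theory I*. Springer, 2015, pp. 37–50.

[18] J. C. Willems, "Dissipative dynamical systems part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[19] D. J. Hill and P. J. Moylan, "Dissipative dynamical systems: Basic input-output and state properties," *J. Franklin Inst.*, vol. 309, 1980.

[20] N. E. Frattini *et al.*, "3-wave mixing Josephson dipole element," *Appl. Phys. Lett.*, vol. 110, 2017.

[21] M. Mirrahimi *et al.*, "Dynamically protected cat-qubits: A new paradigm for universal quantum computation," *New J. Phys.*, vol. 16, 2014.

[22] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

## APPENDIX A: PERTURBATION TOOLS

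We use two standard facts.

**(P1)** An attracting equilibrium or periodic solution persists, and moves continuously, under perturbations of the vector field that are $C^1$-small near it.

**(P2)** (Fenichel [22]) Let $Z_0,Z_1$ be smooth vector fields. Let $\mathcal M$ be a manifold of zeros of $Z_0$, at each point of which $DZ_0$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real parts. Define the *reduced field* on $\mathcal M$ by projecting $Z_1$ onto $\ker DZ_0$ along the range of $DZ_0$. Then each attracting equilibrium or periodic orbit of the reduced field is the limit, as $\epsilon\downarrow0$, of attracting equilibria or periodic orbits of $\epsilon^{-1}Z_0+Z_1$. The periods converge as well.

We also need the following form of the averaging theorem.

**Lemma A.1.** *Consider a smooth system, $2\pi$-periodic in $\phi$,*

$$dA/d\phi=\epsilon\,G_1(\phi,A,x,\epsilon),\qquad dx/d\phi=G_2(\phi,A,x,\epsilon).$$

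*For $\epsilon=0$ and constant $A$ near $A_0$, let $x_A(\phi)$ be a smooth family of attracting $2\pi$-periodic solutions of the second equation. Suppose $A_0$ is an attracting zero of $\bar G(A)=\langle G_1(\phi,A,x_A(\phi),0)\rangle$. Then for small $\epsilon>0$ there is a unique $2\pi$-periodic solution near $(A_0,x_{A_0})$. It is attracting and tends to $(A_0,x_{A_0})$ as $\epsilon\downarrow0$.*

*Proof.* The period map has the form $(A,x)\mapsto(A+\epsilon\mathcal F,\mathcal G)$ with $\mathcal F,\mathcal G$ smooth. At $\epsilon=0$, the map $(\mathcal F,\mathcal G-x)$ vanishes at $(A_0,x_{A_0}(0))$. Its Jacobian has the invertible block $\mathcal G_x-I$, with Schur complement

$$\mathcal F_A+\mathcal F_x(I-\mathcal G_x)^{-1}\mathcal G_A=2\pi D\bar G(A_0).$$

The implicit function theorem gives a locally unique fixed point.

Of its multipliers, $\dim x$ converge to those of $x_{A_0}$. The others have the form $1+\epsilon\nu$, where

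$$\det\!\big(\mathcal F_A+\mathcal F_x((1+\epsilon\nu)I-\mathcal G_x)^{-1}\mathcal G_A-\nu I\big)=0.$$

By Hurwitz's theorem, this equation has $\dim A$ roots that converge to the eigenvalues of $2\pi D\bar G(A_0)$. Hence all multipliers lie in the open unit disc for small $\epsilon>0$. ∎

## APPENDIX B: TWO NETWORK ELEMENTS

Here and in Steps 2–5 of Appendix C we use an idealized model, which Step 6 then removes. Every SG has the constant voltage $E$. *Heavy* SGs keep their swing equation. *Light* SGs have $M=D=0$ and a common gain $K=k>0$.

We give each SG a rest angle, take the power flows at rest as its set points, and measure its angle from rest. The linear terms of $W$ then cancel against the set points. A line with susceptance $B$, rest angle $\alpha$ and actual angle $\alpha+d$ contributes the potential

$$c\left(\tfrac12d^2+\rho_\alpha(d)\right),\qquad \rho_\alpha(d)=1-\cos d-\tfrac12d^2+(\sin d-d)\tan\alpha. \tag{B.1}$$

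We call $c=BE^2\cos\alpha$ its *stiffness* and $c\tan^2\alpha$ its *stress*. A light bus with deviation $h$ contributes $kh^2/2$.

A *coupler* is a subnetwork of lines and light buses attached to terminal buses, whose deviations form a vector $\xi$. It comes with a smooth branch $h(\xi)$ of critical points of its potential with respect to the light angles. We require $h(0)=0$ and a positive definite Hessian in $h$. Substituting $h(\xi)$ gives the *reduced potential* $\Psi(\xi)$. The coupler draws the incremental power $\partial\Psi/\partial\xi_i$ from terminal $i$, and both $\Psi$ and $\nabla\Psi$ vanish at $0$.

**Lemma B.1** (Chain). *Fix $k>0$, $\Delta\in\mathbb R$ and a ball of values of $\xi\in\mathbb R^2$ centered at $0$. Join two terminals through $N-1$ light buses by $N$ lines, each with rest angle $\Delta/N$ and stiffness $c=k/(2\cosh\mu-2)$. If $\mu>0$ is small and $N\mu\ge1$, this chain is a coupler. Its line angles are $O(\mu)$, its line stresses are $O((N\mu)^{-2})$, and*

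$$\Psi(\xi)=\tfrac12\kappa'(\xi_1^2+\xi_2^2)-\kappa\,\xi_1\xi_2+O(\mu)\quad\text{in }C^2, \tag{B.2}$$

$$\kappa=\frac{k\coth(\mu/2)}{2\sinh N\mu},\qquad \kappa'=\kappa\cosh N\mu-\frac k2.$$

*Every prescribed $\kappa>0$ is attained along a sequence with $\mu\to0$ and $N\mu\to\infty$.*

*Proof.* If $\rho_\alpha$ is omitted, the balance equations are linear and their solution is

$$h_n^0=\frac{\xi_1\sinh (N-n)\mu+\xi_2\sinh n\mu}{\sinh N\mu},\qquad 0\le n\le N.$$

The power drawn at the first terminal is $c(h^0_0-h^0_1)=\kappa'\xi_1-\kappa\xi_2$. This gives the quadratic part of (B.2), whose Hessian $H_0$ has norm $O(1/\mu)$. The differences $d_n^0=h_n^0-h_{n-1}^0$ are $O(\mu)(e^{-n\mu}+e^{-(N-n)\mu})$. Hence $\|d^0\|_\infty=O(\mu)$ and $\|d^0\|_2=O(\mu^{1/2})$.

Let $J$ map the interior angles to the line differences, with both ends held at zero. The nonlinear balance equations are equivalent to

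$$d=d^0-J\left(J^TJ+\tfrac kcI\right)^{-1}J^T\rho_\alpha'(d),$$

where $\rho'_\alpha$ acts componentwise and the matrix in front of it has norm at most one. Since $|\alpha|\le|\Delta|\mu$, we have $\rho_\alpha''(d_n)=O(\mu^2)$ on the ball $\|d-d^0\|_2\le\mu$. Thus $\|\rho'_\alpha(d)\|_2=O(\mu^{5/2})$ there. For small $\mu$ the right side is a contraction of this ball, and its fixed point is smooth in $\xi$.

At the fixed point, each line potential has second derivative $c(1+O(\mu^2))$. The Hessian in $(\xi,h)$ therefore lies between $1-O(\mu^2)$ and $1+O(\mu^2)$ times that of the linear chain. Schur complements preserve these inequalities, so $\nabla^2\Psi=H_0+O(\mu)$. Integrating twice from $0$ gives (B.2). The stress bound follows from $c=O(\mu^{-2})$.

For fixed $N$, the value of $\kappa$ decreases from $\infty$ to $0$ as $\mu$ increases. So the equation $2\kappa\sinh N\mu=k\coth(\mu/2)$ determines $\mu$. As $N\to\infty$, it forces $\mu\to0$ and then $N\mu\to\infty$. ∎

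**Lemma B.2** (Mixer). *Fix $k,\delta>0$ and $\nu\in\mathbb R$. Take three terminals, not necessarily distinct, with rest angle zero and deviations $\eta z_1,\eta z_2,\eta z_3$, where $z$ ranges over a fixed ball. For small $\eta>0$ there is a coupler with reduced potential*

$$\nu z_1z_2z_3+(\text{a quadratic form in }z)+O(\eta)\quad\text{in }C^2.$$

*Its line angles are below $\delta$. The total stress is zero at each terminal and at most one at each light bus.*

*Proof.* Let $\emptyset\ne\mathcal I\subseteq\{1,2,3\}$. Join each terminal in $\mathcal I$ to one light bus by a line with stiffness one and rest angle zero, merging parallel lines. Join this bus to a second light bus by a line with stiffness one and rest angle $\pm\alpha$, where $0<\alpha<\min\{\delta/2,\pi/4\}$. By the implicit function theorem, this unit is a coupler near $\xi=0$.

To first order, the deviation across the loaded line is $\beta\sum_{i\in\mathcal I}\xi_i$, where

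$$\beta=\frac{k}{(1+k)(|\mathcal I|+k)+k}>0.$$

The light angles are stationary, so their second-order corrections do not affect the cubic part of $\Psi$. By (B.1), that part is $\mp\frac16\beta^3\tan\alpha\,(\sum_{\mathcal I}\xi_i)^3$.

Connect $\lfloor\nu'\eta^{-3}\rfloor$ copies of the unit in parallel. By choosing $\nu'\ge0$ and the sign, we obtain any real multiple of $(\sum_{\mathcal I}z_i)^3$, up to a quadratic form and an error $O(\eta)$ in $C^2$. The identity

$$6z_1z_2z_3=\sum_{\mathcal I\neq\emptyset}(-1)^{3-|\mathcal I|}\Big(\sum_{i\in\mathcal I}z_i\Big)^3$$

completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 1

Parameters are fixed in the order in which they appear. Each approximation is taken close enough that the device stays in its operating range, stays within $\delta$ of the cycle, and keeps a negative supply.

### Step 1: An attracting periodic response

Choose $X$ by Assumption 1 for a compact set containing the cycle and the operating point. Extend the cycle to $[0,\infty)$ by resting at $(x^*,u^*)$ for one time unit before it and forever after it. Define $w(t)$ by (6). Driven by this source, the device reproduces the extended cycle.

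*Removing jumps.* Replace each jump of $w$ by a short linear ramp. For fixed $y$, the input $u$ is affine in $w$. During a ramp it therefore stays near the segment joining its one-sided limits. That segment lies in $\mathcal U$ and satisfies $XQ<V^2$. By continuous dependence and the exponential stability of $x^*$, the new response is uniformly close to the old one, converges to $x^*$, and has negative total supply.

Fix $E>\max|w|$. Since $\operatorname{Re}(w/v)>0$, the angles

$$q_\pm=\theta+\operatorname{Arg}(w/v)\pm\arccos(|w|/E)$$

are continuous, and

$$w=\tfrac E2\left(e^{\mathrm jq_+}+e^{\mathrm jq_-}\right). \tag{C.1}$$

Let $q^*_\pm$ be their values at the operating point. Then $\tilde q=q-q^*$ has compact support in $(0,\infty)$. From now on we regard $q$ as the driving signal.

*Removing the mean.* If $\int\tilde q\,dt\ne0$, wait until $\|\tilde x\|\le\beta$. Then add a trapezoidal pulse of height $\beta$ with ramps of unit duration, choosing its direction and length so that $\int\tilde q\,dt=0$. For constant $q$ within $\beta$ of $q^*$, the device has an equilibrium within $O(\beta)$ of $x^*$, which is exponentially stable with uniform constants. From the start of the pulse onward, we thus have $\tilde u=O(\beta)$ and $\int\|\dot y\|dt=O(\beta)$, whatever its length. The supply changes by $O(\beta^2)$. Fix a small $\beta$.

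*Periodic repetition.* Repeat $q|_{[0,T]}$ with period $T$. On a small ball about $x^*$, the period map converges in $C^1$ to the constant $x^*$ as $T\to\infty$. It therefore has an attracting fixed point that tends to $x^*$. The corresponding responses converge on bounded intervals and decay at a uniform exponential rate on the rest of $[0,T]$. Their supply over one period thus converges to the negative total supply. Fix a large $T$.

Finally, replace $\tilde q$ by a uniformly close Fejér mean and use (P1). With $\Omega=2\pi/(3T)$, we have found an integer $L\ge1$ and coefficients $\hat o_{\pm\ell}\in\mathbb C$ such that

$$\tilde q_\pm(t)=\frac1{L\cosh1}\sum_{\ell=1}^L2\operatorname{Re}\big(\hat o_{\pm\ell}\,e^{3\mathrm j\ell\Omega t}\big) \tag{C.2}$$

produces an attracting periodic response with negative supply.

### Step 2: The connection to the device

Join the device to two light *tie buses*, with rest angles $q_\pm^*$, by lines of reactance $2X$. The device then sees the source (C.1) behind $X$. Let $\lambda_0\le0$ be the least eigenvalue, at rest, of the Hessian of these two lines' contribution to $W$. Fix

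$$k>\max\{\sigma,\;2E^{-2}-\lambda_0\}. \tag{C.3}$$

Join each tie bus to $L$ heavy *output machines*, with deviations $z_{\pm\ell}$, by chains with $\Delta=0$ and $\mu=1/N$. By Lemma B.1, the power balance at a tie bus reads

$$L\kappa'\tilde q_\pm-\kappa\sum_\ell z_{\pm\ell}+O(1)=0,$$

where the remainder is bounded in $C^1$ on compact sets of $(\tilde q,y,z)$. Here $\kappa$ is of order $1/\mu$ and $\kappa'/\kappa=\cosh1+O(\mu)$. The contraction principle gives

$$\tilde q_\pm=\frac1{L\cosh 1}\sum_\ell z_{\pm\ell}+O(\mu)\quad\text{in }C^1$$

as a function of $(y,z)$. After the chains are eliminated, the Hessian in $\tilde q$ is $L\kappa'I+O(1)$, which is positive definite. Eliminating $\tilde q$ as well gives a reduced potential $U_0(y,z)$ with $\tilde u=-\nabla_yU_0$ and $\nabla U_0(y^*,0)=0$.

Fix $N$ so large that the chain angles are below $\delta$ and (P1) applies both to the response to (C.2) and to $x^*$.

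Every heavy machine $i$ will have a positive integer *order* $n_i$ and frequency $\omega_i=n_i\Omega$. Output $\pm\ell$ has order $3\ell$. Prescribe $z_i=2\operatorname{Re}(o_ie^{\mathrm j\omega_it})$ at the outputs. For $o$ near $\hat o$, the device has an attracting periodic response that is smooth in $o$. For $o$ near $0$ it has another one, equal to $x^*$ at $o=0$. On both neighborhoods define

$$F_i(o)=\mathrm j\left\langle \frac{\partial U_0}{\partial z_i}\,e^{-\mathrm j\omega_it}\right\rangle .$$

Since $U_0$ is periodic along the response,

$$2\Omega\sum_in_i\operatorname{Re}(\bar o_iF_i)=-\langle\nabla_zU_0^T\dot z\rangle=\langle\nabla_yU_0^T\dot y\rangle=-\langle\tilde u^T\dot y\rangle. \tag{C.4}$$

Let $\Pi(r)$ be this quantity at $o_i=\hat o_ir^{n_i}$, for $r$ near $1$. By Step 1, $\Pi(1)>0$.

### Step 3: Design of the amplitude equations

Fix an integer $m\ge3L$ with $2m\Pi(1)>\Pi'(1)$. Add heavy machines $p_1,\dots,p_m$ of orders $1,\dots,m$, and a heavy machine $s$ of order $1$. We use the same letters for their complex amplitudes and write $a=(p,s,o)$. Consider the polynomials

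$$\begin{aligned}&p_1^2+s^2,\\ &p_1p_{n-1}-p_n&&(2\le n\le m),\\ &\big(p_1\operatorname{Re}\hat o_{\pm\ell}+s\operatorname{Im}\hat o_{\pm\ell}\big)\,p_{3\ell-1}-o_{\pm\ell}&&(1\le\ell\le L).\end{aligned} \tag{C.5}$$

They have real coefficients. When each variable is weighted by its order, they are homogeneous of orders $2$, $n$ and $3\ell$. Collect them in a vector $g(a)$. It vanishes on the curve

$$a(r):\qquad p_n=r^n,\qquad s=\mathrm jr,\qquad o_{\pm\ell}=\hat o_{\pm\ell}\,r^{3\ell}\qquad(r>0).$$

Let $J=Dg(a(r))$ be the complex Jacobian. Without its $p_1$ column, and with the variables ordered $s,p_2,\dots,p_m,o$, it is square and triangular with nonzero diagonal. So $J$ has full row rank and $\ker J=\mathbb C\,a'(r)$.

For each component $g_l$, add a heavy *absorber* of the same order, with amplitude $b_l$. Write $A=(a,b)$. Give every heavy machine a real coordinate $z_i$, and set

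$$U_1(z)=\sum_lz_{b_l}\,g_l(z).$$

If $z_i=2\operatorname{Re}(A_ie^{\mathrm j\omega_it})$, homogeneity gives $\langle U_1\rangle=2\operatorname{Re}(b^Hg(a))$.

Steps 4 and 5 will realize the amplitude equations $\dot A=Y(A)$ given by

$$\begin{aligned}\dot a&=\mathrm j\Lambda\,Dg(a)^Hb-\Gamma a+F(a),\\ \dot b&=\mathrm j\Lambda\,g(a)-\Lambda b.\end{aligned} \tag{C.6}$$

Here $\Lambda>0$, $\Gamma=\operatorname{diag}(\gamma_i)>0$, and $F$ is extended by zero outside the output components. To factor out the common phase, we restrict to $p_1=r>0$ and define

$$\hat Y_i(A)=Y_i(A)-\mathrm jn_iA_i\,\frac{\operatorname{Im}Y_{p_1}(A)}r. \tag{C.7}$$

**Claim.** *For a suitable $\Gamma$ and all large $\Lambda$, the field $\hat Y$ has an attracting zero that tends to $(a(1),0)$ as $\Lambda\to\infty$, and the origin is an attracting zero of $Y$.*

Write $Y=\Lambda Y_0+Y_1$. The field $Y_0$ vanishes at $(a(r),0)$, and its linearization there is

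$$\begin{pmatrix}0&\mathrm jJ^H\\ \mathrm jJ&-I\end{pmatrix}.$$

The kernel of this matrix is $\mathbb C\,(a'(r),0)$, and the orthogonal complement of the kernel is invariant. On that complement the eigenvalues solve $\nu^2+\nu+\varsigma^2=0$, where $\varsigma>0$ runs over the singular values of $J$. They have negative real parts, so the complement is also the range.

At $(a(r),0)$, the operation (C.7) factors out the direction $\mathrm j(a'(r),0)$, which lies in the kernel. It removes one zero eigenvalue and preserves the others. Hence (P2) applies to $\hat Y$ along the curve. The reduced field is the real part of the orthogonal projection coefficient:

$$\dot r=\frac{\operatorname{Re}\big(a'(r)^H(F-\Gamma a)\big)}{\|a'(r)\|^2}=\frac{\Pi(r)-2\Omega\sum_in_i\gamma_i|a_i(1)|^2r^{2n_i}}{2\Omega r\,\|a'(r)\|^2}. \tag{C.8}$$

The second equality uses $a_i'=n_ia_i/r$ and (C.4).

Set $\gamma_i=\gamma_0$ for $i\ne p_m$, and choose $\gamma_{p_m}$ so that the numerator vanishes at $r=1$. As $\gamma_0\downarrow0$, we have $\gamma_{p_m}\to\Pi(1)/(2\Omega m)>0$, and the derivative of the numerator at $r=1$ tends to $\Pi'(1)-2m\Pi(1)<0$. Fix a small $\gamma_0>0$. Then $r=1$ is attracting, and (P2) proves the first assertion.

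In the linearization of (C.6) at the origin, $p_1$, $s$ and the absorber of $p_1^2+s^2$ decouple, with eigenvalues $-\gamma_0$, $-\gamma_0$ and $-\Lambda$. Every other component of $a$ appears linearly in exactly one polynomial and pairs with its absorber. The matrix for these pairs is block diagonal with blocks

$$\Lambda\begin{pmatrix}0&-\mathrm j\\-\mathrm j&-1\end{pmatrix},$$

plus a real-linear term independent of $\Lambda$. It is Hurwitz for large $\Lambda$. This proves the claim. Fix a large $\Lambda$.

### Step 4: Building the couplings

Give the heavy machines other than the outputs the rest angle zero. Let the physical deviation of machine $i$ be $\eta_iz_i$, where $\eta_i=1$ for the outputs and $\eta_i=\eta\le1$ otherwise. Fix a ball of values of $z$ whose interior contains the oscillations corresponding to both zeros in the claim.

Inspection of (C.5) shows three things:

- No cubic monomial of $U_1$ contains an output.
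- Distinct machines in one cubic monomial have distinct orders.
- Each quadratic monomial of $U_1$ has the form $-z_iz_{i'}$ with $i\ne i'$.

Realize each cubic monomial of $\Lambda U_1$ by Lemma B.2, and fix a small $\eta$. Then realize each monomial $-\Lambda z_iz_{i'}$ by a long chain from Lemma B.1, with $\kappa=\Lambda/(\eta_i\eta_{i'})$ and with $\Delta$ equal to the difference of the rest angles. The reduced potentials of these couplers add up to

$$\Lambda U_1(z)+\tfrac12\sum_ik_iz_i^2+U_2(z)+U_3(z).$$

The $k_i$ are constants. The quadratic form $U_2$ contains only products of coordinates of different orders, so $\langle U_2\rangle=0$ for all amplitudes. The remainder $U_3$ is as small in $C^2$ as we wish, and $\nabla U_3(0)=0$. We take the chains long enough that all their angles are below $\delta$ and the total stress at every bus, excluding the two tie lines, is at most one.

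### Step 5: The heavy machines

Put $\gamma_i=\Lambda$ for the absorbers. For small $\epsilon>0$ choose

$$\eta_i^2M_i=\frac1{2\epsilon\omega_i},\qquad \eta_i^2D_i=\frac{\gamma_i}{\omega_i},\qquad \eta_i^2K_i=\frac{\omega_i}{2\epsilon}-k_i.$$

With $U=U_0+\Lambda U_1+U_2+U_3$, the swing equations become

$$\ddot z_i+\omega_i^2z_i=-2\epsilon\,(\gamma_i\dot z_i+\omega_i\,\partial U/\partial z_i).$$

For $\zeta_i=\frac12(z_i-\mathrm j\dot z_i/\omega_i)$, so that $z_i=2\operatorname{Re}\zeta_i$, they read

$$\dot\zeta_i=\mathrm j\omega_i\zeta_i+\epsilon\,\mathcal N_i,\qquad \mathcal N_i=-\gamma_i(\zeta_i-\bar\zeta_i)+\mathrm j\,\partial U/\partial z_i. \tag{C.9}$$

Substitute $\zeta_i=A_ie^{\mathrm jn_i\phi}$ and insert the periodic response of the device. For any function $\Phi(z)$ we have $\langle e^{-\mathrm jn_i\phi}\partial\Phi/\partial z_i\rangle=\partial\langle\Phi\rangle/\partial\bar A_i$. Therefore

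$$\langle\mathcal N_ie^{-\mathrm jn_i\phi}\rangle=Y_i(A)+\mathrm j\,\partial\langle U_3\rangle/\partial\bar A_i.$$

The last term is $C^1$-small and vanishes at $A=0$. By (P1), the claim remains true with this term included, provided $U_3$ was made small enough in Step 4.

*The periodic orbit.* Take $\phi=\arg\zeta_{p_1}$ and $r=|\zeta_{p_1}|$. With $\varpi=\operatorname{Im}(\mathcal N_{p_1}e^{-\mathrm j\phi})/r$, equation (C.9) gives

$$\dot\phi=\Omega+\epsilon\varpi,\qquad \dot A_i=\epsilon\,(\mathcal N_ie^{-\mathrm jn_i\phi}-\mathrm jn_iA_i\varpi).$$

Use $\phi$ as the independent variable. Together with the device equation, this system has the form of Lemma A.1. Its averaged field is $\hat Y/\Omega$, with the correction from $U_3$. The lemma gives an attracting periodic solution. Its period map is a Poincaré map of the autonomous system, so we obtain an attracting periodic orbit.

*The equilibrium.* Take $\phi=\Omega t$ and apply Lemma A.1 at $A=0$. By uniqueness, the resulting solution is the rest state, which is therefore attracting.

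Fix $\epsilon$ small enough for both conclusions and for $K_i\ge k$.

### Step 6: Removing the idealizations

Give each light bus $M=\epsilon'^2$ and $D=\epsilon'$. In the time $t/\epsilon'$, the linearized fast dynamics are $h''+h'+Hh=0$, where $H$ is the Hessian in the light angles. It is block diagonal, with one positive definite block for Step 2 and one for each coupler of Step 4. The fast dynamics are thus Hurwitz, and the reduced field is the idealized model. By (P2), both attractors persist for small $\epsilon'>0$.

Next restore the voltage equations of (3), with $\tau=1$ and $V^*=E$. At $\chi=0$ they read $\dot V=-(V-E)$, so they only add stable eigenvalues and multipliers. By (P1), both attractors persist for small $\chi\in(0,1/k)$. The equilibrium does not move, because the set points equal the flows at rest.

On the periodic orbit, the supplies of all buses sum to zero by (2). The supply of the device is negative, so the output of some SG is not constant. This proves properties 1–3.

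### Step 7: The two alternatives in property 4

*Alternative (a).* Consider a line between two SGs at rest. For variations $d$ of its angle and $\nu_1,\nu_2$ of its end voltages, the second differential of its term in $W$ is

$$B\left[\nu_1^2+\nu_2^2-2\nu_1\nu_2\cos\alpha+2Ed(\nu_1+\nu_2)\sin\alpha+E^2d^2\cos\alpha\right].$$

The first three terms have a nonnegative sum. Minimizing the other two over $d$ bounds the whole expression below by $-2E^{-2}c\tan^2\alpha\,(\nu_1^2+\nu_2^2)$. The total stress at each bus is at most one, so $\lambda\ge\lambda_0-2E^{-2}$. Every SG has $\min\{K,1/\chi\}\ge k$, and (C.3) gives 4(a).

*Alternative (b).* Modify the system just before the voltage equations are restored. Add a light reference bus with rest angle zero and gain $K_0$. At every existing SG $i$, remove the gain $K_i$. Join that SG to the reference bus by $N'$ lines of stiffness $N'K_i$ and rest angle $\theta_i^*/N'$, through light buses with $K=0$.

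Equal deviations across these lines solve the balance equations, and the Hessian is positive definite for large $N'$. By (B.1), the reduced potential is

$$\tfrac12K_i(\tilde\theta_i-\tilde\theta_0)^2+O(N'^{-2})\quad\text{in }C^2,$$

and the line angles are $O(1/N')$. As $K_0\to\infty$, the reference deviation $\tilde\theta_0$ tends to zero in $C^1$ as a function of the other angles. So for large $N'$ and $K_0$, the vector field is $C^1$-close to the previous one, and (P1) applies. Now repeat Step 6 for the new light buses and for all voltages. Only the reference bus has $K>0$. ∎

## APPENDIX D: PROOFS OF THEOREM 2 AND COROLLARY 3

By Assumption 2 and the inverse function theorem, $x^*$ has a neighborhood $\mathcal B$ with the following property. Each $x\in\mathcal B$ can be reached from $x^*$, and steered to $x^*$, in unit time with state and input deviations $O(\|x-x^*\|)$.

Let $x$ lie on a cycle and let $x'$ be close to $x$. Apply the input of the cycle from $x'$, both backward and forward in time. Both ends lie in $\mathcal B$ and can be joined to $x^*$. Hence $\mathcal R$ is open. Moreover, all such $x'$ can be reached from $x^*$, and steered to $x^*$, with uniformly bounded supply.

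$1\Rightarrow2$. Define

$$S(x)=\sup\left\{-\int\tilde u^T\dot y\,dt\;:\;\text{trajectories from }x\text{ to }x^*\right\}.$$

Any trajectory from $x$ to $x^*$ gives a lower bound. By Condition 1, the supply of any trajectory from $x^*$ to $x$ is an upper bound. Thus $S$ is locally bounded on $\mathcal R$ and $S(x^*)=0$. Concatenating trajectories gives (7).

$2\Rightarrow3$. Let $\mathcal H=W(y)+\sum_i\big(S_i(x_i)+u_i^{*T}y_i\big)$. By (2), (4) and (7),

$$\mathcal H(t)+\int_0^t\sum_{i\in\mathrm{SG}}\Big(D_i\dot\theta_i^2+\frac{\tau_i}{\chi_i}\dot V_i^2\Big)dt\le\mathcal H(0).$$

Along an admissible solution, $\mathcal H$ is bounded and $\dot y_i$ is uniformly continuous. Barbalat's lemma gives $\dot y_i\to0$ at each SG.

$3\Rightarrow4$. A periodic output whose derivative tends to zero is constant.

$4\Rightarrow1$. Suppose there is an active cycle. Its states form a compact subset of the open set $\mathcal R$. For small $\delta$, the orbit given by Theorem 1 is admissible, which contradicts statement 4.

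For the last assertion, start near $x^*$ and apply the stabilizing feedback $\tilde u=\sigma\tilde y$. The supply up to time $t$ is $\frac\sigma2(\|\tilde y(t)\|^2-\|\tilde y(0)\|^2)$. Steering from $x(t)$ to $x^*$ adds a supply that tends to zero as $t\to\infty$. Hence $S(x)\ge\frac\sigma2\|\tilde y\|^2$ near $x^*$, with equality at $x^*$. Subtracting $\frac\sigma2\|\tilde y\|^2$ from $S$ turns (7) into the integral form of (5).

Part 1 of Corollary 3 follows from the equivalences. For part 2, an energy function is constant along any periodic orbit, so the system of Theorem 1 has none. ∎

## APPENDIX E: PROOF OF PROPOSITION 4

*The linearization.* Add $p^2/(2K_g\psi'(0))$ to the storage function of the SG. For the linearized device, (4) then holds with the additional term $-p^2/K_g$. So the linearization satisfies Condition 1.

The Hessian of $|v-w^*|^2/(2X)$ at $y^*$ is

$$\begin{pmatrix}V^{*2}/X-Q^*&P^*/V^*\\P^*/V^*&1/X\end{pmatrix}, \tag{E.1}$$

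which is positive definite for small $X$. Adding half its quadratic form to the storage function and applying LaSalle's principle gives Assumption 1. The inputs act directly on $\omega$ and $V$, and $\omega$ drives $\theta$ and $p$ through the distinct poles $0$ and $-\psi'(0)$. This gives Assumption 2.

*The supply of a cycle.* Put $\vartheta=D/K_g$ and $e=K_g\omega-p$. Total derivatives drop out along a cycle, so its supply is

$$\oint\Big(\frac{\Phi(p,e)}{K_g}+\frac\tau\chi\dot V^2\Big)dt,\qquad \Phi(p,e)=p(p+e)+\vartheta(p+e)^2.$$

Inequality (9) is equivalent to $1+\vartheta\ge1/(4\vartheta)$.

*Sufficiency.* Let $\Xi(p)=(1+\vartheta)p^2/\psi(p)$, with $\Xi(0)=0$. This function is odd and continuous. We claim that $\Xi(p)\psi(e)\le\Phi(p,e)$. The case $p=0$ is clear, and by symmetry we may take $p>0$.

- If $e>p$, concavity gives $\psi(e)\le(e/p)\psi(p)$, so $\Xi(p)\psi(e)\le(1+\vartheta)pe\le\Phi$.
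- If $0\le e\le p$, then $\Xi(p)\psi(e)\le(1+\vartheta)p^2\le\Phi$.
- If $-p\le e<0$, then $\Xi(p)\psi(e)\le0\le\Phi$.
- If $e<-p$, then $\Xi(p)\psi(e)\le-(1+\vartheta)p^2\le-p^2/(4\vartheta)\le\Phi$.

Hence $\oint\Phi\,dt\ge\oint\Xi(p)\,dp=0$.

*Necessity.* Keep $V=V^*$. Take a continuous piecewise linear $e(t)$ that vanishes at both ends and satisfies $\int\psi(e)\,dt=0$. It determines $p=\int\psi(e)\,dt$ and $\omega=(p+e)/K_g$, and (8) then determines a piecewise continuous $P$. Following $e$ by $-e$ also returns $\theta$ to $\theta^*$. This gives a cycle with supply $2K_g^{-1}\int\Phi\,dt$, where the integral is over the first half.

Let $R=\sup\psi$. For large $T$ take

$$e=\sqrt T\ \text{ on }[0,T],\qquad e=-\Big(1+\frac1{2\vartheta}\Big)R\,(2T-t)\ \text{ on }[T,2T].$$

Modify $e$ on unit intervals at $0$ and $T$ so that it is continuous and starts from zero. Then $p(t)=R\min\{t,2T-t\}+o(T)$ uniformly on $[0,2T]$. Append a pulse with $|e|\le1$ and duration $o(T)$ that brings $p$ exactly to zero. The modifications and the pulse contribute $o(T^3)$, so

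$$\int\Phi\,dt=\frac{R^2T^3}3\Big(1+\vartheta-\frac1{4\vartheta}\Big)+o(T^3).$$

If (9) fails, this is negative for large $T$. ∎

## APPENDIX F: PROOF OF PROPOSITION 5

The inputs act directly on $\dot\theta$ and $V$, which gives Assumption 2. By (E.1), the characteristic polynomial of the device behind $X$ is

$$(Ms^2+Ds+a_1)(\tau s/\chi+a_2)-a_3,$$

where $a_1,a_2\to\infty$ as $X\to0$ and $a_3$ is independent of $X$. For small $X$, all coefficients are positive and $Da_2^2>\tau|a_3|/\chi$. The Routh criterion then shows that the polynomial is Hurwitz, which gives Assumption 1.

Take a small circle through $y^*$ in the $(\theta,V)$ plane. Parametrize it smoothly with zero initial and final velocity, and stretch the parametrization to duration $T$. The device equations determine the input. For a small circle and large $T$, this is a cycle in the operating range, with supply

$$\oint P_L(V)\,d\theta+O(1/T).$$

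By Green's formula and $P_L'(V^*)\ne0$, the integral is nonzero. It is negative for one of the two orientations. ∎
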